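# On the hardness of minimal $w$-cutset: a proof by one count

Claude

*Autonomous unpublished manuscript*

## Abstract

A $w$-cutset of a tree-decomposition is a set of variables whose removal leaves at most $w+1$ variables in every cluster. Bidyuk and Dechter proved that it is NP-complete to decide whether a given tree-decomposition has a $w$-cutset of size at most $k$. Their reduction from set multi-cover pads the clusters and then exchanges the padding out of a solution. We give a proof that needs neither step. The clusters are the vertex set of a graph and the vertex sets obtained by contracting one edge. A single count shows that the $w$-cutsets of size at most $k$ are exactly the independent sets of size $k$.

## 1 Introduction

Conditioning on a cycle-cutset reduces a Bayesian network or a constraint network to a forest, where inference is easy [5, 10]. A $w$-cutset asks for less: the remaining graph need only have tree-width at most $w$ [11]. Conditioning on such a set $C$ takes space exponential in $w$ and time exponential in $w+|C|$, so one wants $C$ to be small.

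Bidyuk and Dechter [2] proposed to fix a tree-decomposition first and then remove variables until all its clusters are small. Their main theorem [2, Theorem 4.1] states that this restricted task is still NP-complete.

This paper proves that theorem by a reduction from *independent set* in which a solution of either problem is, without any change, a solution of the other. Both directions follow from one identity, and the only outside fact used is the NP-completeness of independent set. The clusters we use are the cliques of a split graph of the kind introduced by Yannakakis and Gavril [12] for a coloring problem. Our contribution is the direct argument.

Section 3 contains the whole proof. Section 4 recovers the further hardness statements of [2], and Section 5 compares the proof with earlier ones.

## 2 Preliminaries and Background

### 2.1 Tree-decompositions

A reasoning problem $\langle X,F\rangle$ consists of variables $X$ and functions $F$. Each function is defined on a subset of $X$, called its scope. Two variables are adjacent in the *primal graph* when some scope contains both.

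DEFINITION **2.1 (tree-decomposition)** *A tree-decomposition $T$ of $\langle X,F\rangle$ is a tree whose nodes carry sets $V_i\subseteq X$, called clusters, such that:*

1. *each function is assigned to one cluster, which contains its scope;*
2. *the clusters containing any given variable form a nonempty connected subtree (running intersection).*

The *width* of $T$ is $\max_i|V_i|-1$. The *tree-width* $tw(H)$ of the primal graph $H$ is the least width of a tree-decomposition.

Any tree of clusters satisfying condition 2 decomposes a problem of polynomial size, namely the problem with Boolean variables and one binary function for each pair of variables that share a cluster. A reduction therefore only has to specify the tree and its clusters.

### 2.2 $w$-cutsets

DEFINITION **2.2 ($w$-cutset)** *A set $C\subseteq X$ is a $w$-cutset of a tree-decomposition $T$ if*
$$|V_i\setminus C|\le w+1 \tag{1}$$
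*for every cluster $V_i$. It is a $w$-cutset of a graph $H$ if $tw(H-C)\le w$.*

As in [2], the integer $w$ is part of the input, and *minimal* means of minimum size.

## 3 Hardness of $w$-Cutset on a Tree-Decomposition

DEFINITION **3.1 (Independent Set)** *Given a simple graph $G=\langle U,E\rangle$ on $n$ vertices and an integer $k\ge0$, decide whether some $k$-element set $C\subseteq U$ satisfies $|e\cap C|\le1$ for every edge $e\in E$.*

This problem is NP-complete [7, 8]. We may assume $k\le n-2$, since otherwise there are at most $n$ candidate sets to try.

**THEOREM 3.1 (NP-completeness)** *Given a tree-decomposition $T$ and integers $w$ and $k$, it is NP-complete to decide whether $T$ has a $w$-cutset of size at most $k$.*

**Proof.** The problem is in NP, because (1) can be checked cluster by cluster.

Given an instance $G=\langle U,E\rangle$, $k$ of independent set, put $w=n-k-1$. Let $T$ be the star with center $U$ and, for each edge $e$, a leaf
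$$V_e=(U\setminus e)\cup\{q_e\},$$
where $q_e$ is a new variable. Every variable lies in the center or in just one leaf, so running intersection holds. The construction takes polynomial time.

Let $C$ be any set of at most $k$ variables. The center has $w+1+k$ variables, so it satisfies (1) exactly when $C$ is a $k$-element subset of $U$. Such a set removes $k-|e\cap C|$ of the $n-1$ variables of $V_e$, which gives
$$|V_e\setminus C|=w+|e\cap C|. \tag{2}$$
Thus $V_e$ satisfies (1) exactly when $|e\cap C|\le1$. The $w$-cutsets of $T$ of size at most $k$ are therefore precisely the independent sets of $G$ of size $k$. □

**Example 3.2** *Let $G$ be the path with edges $ab$, $bc$, $cd$, and let $k=2$, so that $w=1$. The table shows what remains of each cluster after removing an independent pair and after removing an adjacent pair.*

| Cluster | Variables | Without $\{a,c\}$ | Without $\{a,b\}$ |
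|---|---|---|---|
| $U$ | $a,b,c,d$ | $b,d$ | $c,d$ |
| $V_{ab}$ | $q_{ab},c,d$ | $q_{ab},d$ | $q_{ab},c,d$ (too large) |
| $V_{bc}$ | $a,q_{bc},d$ | $q_{bc},d$ | $q_{bc},d$ |
| $V_{cd}$ | $a,b,q_{cd}$ | $b,q_{cd}$ | $q_{cd}$ |

*An adjacent pair fails at the leaf of its own edge. The 1-cutsets of size 2 are $\{a,c\}$, $\{a,d\}$ and $\{b,d\}$.*

## 4 Graphs, Cutset Sequences and Approximation

Three further hardness statements appear in [2]. Theorem 3.1 does not depend on them, but we prove them for completeness. Let $T$ be the star of Section 3, which does not depend on $k$. Let $H$ be the graph in which two variables are adjacent when they share a cluster of $T$. Then $H$ consists of the clique $U$ and the independent set $\{q_e\}$. It is therefore a *split* graph, and in particular chordal.

**THEOREM 4.1** *Finding a minimal $w$-cutset of a graph is NP-hard even for split graphs. Theorem 3.1 holds even for tree-decompositions of minimum width.*

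**Proof.** Deleting a set $C$ from all clusters of $T$ gives a tree-decomposition of $H-C$ whose clusters are cliques. A graph containing a clique on $s$ vertices has tree-width at least $s-1$. Hence $tw(H-C)=\max_i|V_i\setminus C|-1$, and $H$ and $T$ have the same $w$-cutsets. The case $C=\emptyset$ shows that $T$ has minimum width, namely $n-1$. □

The *sequence problem* asks for a minimal $w$-cutset $C_w$ for every $w$. The function $f(w)=|C_w|+w$ is the exponent in the running time of conditioning. For our star it can be written down exactly. Let $\alpha$ be the maximum size of an independent set of $G$.

**THEOREM 4.2** *For $1\le w\le n-1$,*
$$f(w)=\begin{cases}n-1&\text{if } w\ge n-1-\alpha,\\ n&\text{otherwise.}\end{cases}$$
*Consequently the sequence problem is NP-hard, and so is deciding whether $f(w)$ equals the tree-width.*

**Proof.** Put $k=n-1-w$. The center forces $|C_w|\ge k$, and by (2) equality holds exactly when $k\le\alpha$. Removing any $k+1$ vertices of $U$ leaves $w$ variables in the center and at most $w+1$ in each leaf, so $|C_w|\le k+1$. □

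Since the optimum of these instances is known to within one, hardness of approximation needs different instances. For this we use the construction of [2] with all covering requirements equal to one.

**THEOREM 4.3** *Unless P = NP, no polynomial algorithm approximates the minimal $w$-cutset of a tree-decomposition, or of a chordal graph, within a constant factor.*

**Proof.** In the hitting set problem we are given a nonempty family of nonempty subsets of an $n$-element set $U$, with $n\ge3$, and seek a smallest subset of $U$ meeting them all. This is set cover with sets and elements interchanged, so approximating it within any constant factor is NP-hard [1].

Enlarge each set $A$ of the family to size $n$ with new variables of its own, and attach it as a leaf to the center $U$. For $w=n-2$, condition (1) says that $C$ meets every cluster. Every hitting set does so. Conversely, replacing the new variables of each $A$ by a fixed element of $A$ turns a $w$-cutset into a hitting set that is no larger. Approximation ratios are therefore preserved. Making every cluster a clique gives a chordal graph with the same $w$-cutsets, as in Theorem 4.1. □

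## 5 Related Work and Conclusions

Theorem 3.1 is due to Bidyuk and Dechter [2], and the star with the whole ground set at its center comes from their proof. They dualize a set multi-cover instance and derive $w$ from its smallest covering requirement. They then bound the leaf sizes and pad each leaf by a separately computed amount. The two directions of the reduction are proved separately, and the second requires exchanging padding variables for original ones. In Section 3 all leaves have the same form, so there is no padding to compute. The center uses up the whole budget, so no new variable can enter a solution and there is nothing to exchange. Identity (2) gives both directions at once.

The closest earlier argument is that of Yannakakis and Gavril [12]. They showed that finding a largest $q$-colorable induced subgraph of a split graph is NP-hard when $q$ is part of the input. As we recall it, their reduction starts from set cover, makes the sets a clique, and joins each element to the sets that do not contain it. Applied to covering edges by vertices, it produces our graph $H$, with $q=w+1$. The graph and the tight budget should therefore be credited to them.

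To reach Theorem 3.1 by their route, one relates covers to colorable subgraphs, passes from colorability to clique size by the perfection of split graphs, and arranges the maximal cliques in a tree. Reading the *deleted* set as an independent set of $G$ replaces these translations by (2). Our simplification over [2] thus lies in both the construction and the argument. Over [12] it is smaller and lies in the argument.

The problem has also been studied under other names. Costa, de Werra and Picouleau [4] proved that lowering the clique number of a split graph by a prescribed amount, with a given number of vertex deletions, is NP-complete. Diner, Paulusma, Picouleau and Ries [6] proved this for chordal graphs when the amount is one, using vertex cover with a padding clique for each edge. Li et al. [9] recently obtained Theorem 3.1 again in the language of tree-width modulators. We have not compared our argument with the proofs in [4] and [9]. For a different deletion problem on split graphs, Bonnet, Brettell, Kwon and Marx [3] gave a reduction whose solutions are exactly the $k$-cliques of the input graph.

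The proof given here also shows how little structure the hardness needs. The $w$-cutset problem is NP-complete already for a minimum-width star in which each leaf replaces two variables of the center by one, and for which the optimum is known to be $k$ or $k+1$.
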